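# Sharp Constants for Compressed Sensing with Tight Frames and the Gelfand Widths of the $\ell_1$ Ball

Claude

*Autonomous unpublished manuscript*

Restricted isometry conditions for the $\ell_1$-analysis method serve to bound each null vector $h$ of an $m\times n$ measurement matrix in terms of $\|D^*h\|_1$, where $D$ is a tight frame. This paper determines the best constants in such bounds, over all matrices and for the least favorable frame, in two regimes. If $n/m\to\infty$ and $n=m^{1+o(1)}$, we prove that the Gelfand width of order $m$ of the $\ell_1^n$ ball in $\ell_2^n$ is $(1+o(1))\sqrt{2\log(n/m)/m}$. This identifies the constant in the Kashin–Garnaev–Gluskin theorem in that range. If $m/n\to\rho\in(0,1)$, we find for every $\rho$ the exact limiting constant for the $k$ largest coefficients of $h$, provided that $k\to\infty$ and $k=o(n)$. In both regimes Gaussian matrices are asymptotically optimal, and orthonormal bases are asymptotically the least favorable frames.

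## 1. Introduction

Compressed sensing [1, 2] seeks to reconstruct a signal $f\in\mathbb R^n$ from measurements $y=\Phi f$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. We work without noise, since a lower bound for exact data also applies to noisy data. Many signals are compressible in a tight frame, that is, a matrix $D\in\mathbb R^{n\times d}$ with $DD^*=I$. The $\ell_1$-analysis method estimates such a signal by

$$\hat f\in\arg\min\{\|D^*f'\|_1:\ \Phi f'=y\}. \tag{1}$$

Write $x_{[k]}$ for the vector that retains $k$ entries of $x$ of largest modulus, and put $x_{-[k]}=x-x_{[k]}$. The standard guarantee for (1) is

$$\|\hat f-f\|_2\le \frac{C_0}{\sqrt k}\,\|(D^*f)_{-[k]}\|_1\qquad\text{for all } f. \tag{2}$$

Candès et al. [3] proved (2) under the condition $\delta_{2k}<0.08$ on the restricted isometry constant adapted to $D$. Later conditions include $\delta_k<0.307$ [4] and $\delta_k<1/3$ [5]. Wang and Wang [6], adapting [7], obtained $\delta_k+\theta_{k,k}<1$, where $\theta_{k,k}$ is a restricted orthogonality constant. They measured the benefit by a sufficient number of random measurements, whose leading coefficient falls from $162$ to $115.4$. This raises the question of where such improvements must stop: what accuracy can $m$ measurements deliver if any condition and any matrix may be used?

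The question concerns the two quantities

$$\gamma_k(\Phi,D)=\sup_{0\ne h\in\ker\Phi}\frac{\|(D^*h)_{[k]}\|_2}{\|D^*h\|_1},\qquad \gamma(\Phi,D)=\sup_{0\ne h\in\ker\Phi}\frac{\|h\|_2}{\|D^*h\|_1}. \tag{3}$$

Clearly $\gamma_k\le\gamma$. The proofs cited above in effect bound $\gamma_k$ first and then $\gamma$. Conversely, no decoder can satisfy (2) with $C_0/\sqrt k<\gamma$ (see Corollary 10).

For $D=I$, the infimum of $\gamma$ over all matrices is the Gelfand width

$$d^m(B_1^n,\ell_2^n)=\inf_{\Phi\in\mathbb R^{m\times n}}\gamma(\Phi,I).$$

By the theorem of Kashin [8] and Garnaev and Gluskin [9], it is of order $\min\{1,\sqrt{\log(en/m)/m}\}$; see also [10]. Precise estimates are known for *Gaussian* matrices. They include Gordon's theorem [11, 12] and its applications to frames [13, 14], the minimax risk of $\ell_1$ methods [15], and bounds and thresholds for restricted isometry constants [16, 17]. These results do not exclude better matrices. The lower bounds that hold for *all* matrices, such as the packing argument in [10], lose a constant factor. To our knowledge, the constant in the Kashin–Garnaev–Gluskin theorem has not been determined.

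This paper proves lower bounds for all matrices that match the Gaussian upper bounds. Theorem 7 shows that

$$d^m(B_1^n,\ell_2^n)=(1+o(1))\sqrt{\frac{2\log(n/m)}{m}}\qquad\text{if } \frac nm\to\infty\ \text{ and }\ n=m^{1+o(1)}. \tag{4}$$

Theorem 11 treats $m/n\to\rho\in(0,1)$. For $k\to\infty$ and $k=o(n)$, it shows that

$$\sqrt n\,\inf_\Phi\gamma_k(\Phi,I)\longrightarrow\Gamma(\rho):=\sqrt{\frac{\lambda}{\mathbb E(|G|-\lambda)_+}},\qquad \mathbb P(|G|>\lambda)=\rho, \tag{5}$$

where $G$ is a standard normal variable. Gaussian matrices achieve both bounds for each tight frame, whatever its coherence or redundancy. Hence (4) and (5) are also the optimal constants for the least favorable frame. The lower bounds place no assumption on $\Phi$.

Section 2 recalls two Gaussian facts and constructs a random walk inside an arbitrary null space. Section 3 proves the main results by steering this walk. Section 4 lists what remains open.

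## 2. Preliminaries

Logarithms are natural, and $g$ denotes a standard Gaussian vector in $\mathbb R^n$. A Gaussian matrix has independent standard normal entries. For $\lambda>0$, let $\eta_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, applied entrywise to vectors. The entrywise product of $a$ and $z$ is $a\circ z$.

The first two lemmas will give the upper bounds.

**Lemma 1** (Gordon [11]; see also [12, Section 3]). *Let $\Phi\in\mathbb R^{m\times n}$ be Gaussian, and let $T$ be a closed subset of the unit sphere. If $\mathbb E\max_{h\in T}\langle g,h\rangle\le\sqrt m-1-t$ with $t\ge0$, then $\mathbb P(T\cap\ker\Phi\neq\emptyset)\le e^{-t^2/2}$.*

**Lemma 2.** *Let $D$ be a tight frame and $\xi=\eta_\lambda(D^*g)$. Then, for all $h\in\mathbb R^n$,*

$$\langle g,h\rangle\le\lambda\|D^*h\|_1+\langle\xi,D^*h\rangle,\qquad \mathbb E\|\xi\|_2^2\le n\,\mathbb E\eta_\lambda(G)^2. \tag{6}$$

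*Moreover,*

$$\mathbb E\eta_\lambda(G)^2\le2\lambda^{-3}e^{-\lambda^2/2},\qquad \mathbb P(|G|>\lambda)=\mathbb E\eta_\lambda(G)^2+\lambda\,\mathbb E|\eta_\lambda(G)|. \tag{7}$$

*Proof.* We have $\langle g,h\rangle=\langle D^*g,D^*h\rangle$ and $\|D^*g-\xi\|_\infty\le\lambda$. The column norms $c_i$ of $D$ satisfy $c_i\le1$ and $\sum_i c_i^2=n$, and $|\eta_\lambda(c_iG)|\le c_i|\eta_\lambda(G)|$. This proves (6).

The inequality in (7) follows by bounding the normal density at $\lambda+t$ by $(2\pi)^{-1/2}e^{-\lambda^2/2-\lambda t}$. For the identity, Gaussian integration by parts gives $\mathbb P(|G|>\lambda)=\mathbb E\,G\eta_\lambda(G)$, and $G\eta_\lambda(G)=\eta_\lambda(G)^2+\lambda|\eta_\lambda(G)|$. $\square$

The next lemma is the main tool for the lower bounds. It produces vectors in a given subspace that have large diagonal entries, while their remaining entries respect a prescribed budget in each coordinate. For $0<\varepsilon<1$ and $a\in[0,1]^n$, put

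$$\psi(a)=\sum_{j=1}^n\big((2-\varepsilon)a_j-a_j^2\big).$$

Each summand is nonnegative.

**Lemma 3.** *Let $N\subseteq\mathbb R^n$ be a subspace of codimension at most $m$, and let $a\in[0,1]^n$. There are $q^1,\dots,q^n\in N$ such that*

$$\sum_{i\ne j}(q^i_j)^2\le a_j^2,\qquad (q^j_j)^2\le a_j/\varepsilon\qquad(1\le j\le n), \tag{8}$$

$$\sum_{j}(q^j_j)^2\ge\psi(a)-m. \tag{9}$$

*Proof.* The vectors of $N$ supported in $\operatorname{supp}a$ have codimension at most $m$ in $\mathbb R^{\operatorname{supp}a}$. Taking $q^i=0$ when $a_i=0$, we may therefore assume that all $a_j$ are positive.

For $w\in(0,\infty)^n$, let $W=\operatorname{diag}(w)$, and let $\Pi$ be the orthogonal projection onto $W^{1/2}N^\perp$. Its diagonal entries $\ell_j\in[0,1]$ depend continuously on $w$, and $\sum_j\ell_j\le m$. Let $q^i$ be the $i$th column of $W^{1/2}(I-\Pi)$. This vector is orthogonal to $N^\perp$, so it lies in $N$. Since $\Pi^2=\Pi$,

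$$(q_j^j)^2=w_j(1-\ell_j)^2,\qquad \sum_{i\ne j}(q^i_j)^2=w_j\ell_j(1-\ell_j).$$

Put $r_j(w)=a_j^2-w_j\ell_j(1-\ell_j)$. Map $w$ to the point of the box $\prod_j[a_j^2,a_j/\varepsilon]$ nearest to $w+r(w)$. By Brouwer's theorem, this map has a fixed point $w$ in the box.

At the fixed point, $r_j<0$ would force $w_j=a_j^2$, and then $r_j\ge3a_j^2/4$, a contradiction. Thus $r_j\ge0$ for every $j$, which proves (8). Furthermore, either $r_j=0$ or $w_j=a_j/\varepsilon$. In the first case $0<\ell_j<1$, and

$$(q_j^j)^2=\frac{a_j^2}{\ell_j}-a_j^2\ge2a_j-a_j^2-\ell_j.$$

In the second case, using $2a_j\ell_j\le a_j^2+\ell_j$, we get

$$(q_j^j)^2=\frac{a_j(1-\ell_j)^2}{\varepsilon}\ge2a_j(1-\ell_j)-\varepsilon a_j\ge(2-\varepsilon)a_j-a_j^2-\ell_j.$$

Summation over $j$ gives (9). $\square$

We now turn these vectors into a random step. It consists of one spike, a part with uniformly small relative increments, and a remainder that is small in $\ell_1$.

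**Lemma 4.** *In the setting of Lemma 3, suppose that $\sum_ja_j\le S$. Let $0<\zeta<1$, let $k\ge2$ be an integer, and put*

$$\beta=\sqrt{\frac{2Sk}{\varepsilon}}+\frac{4S}{\zeta\log k}. \tag{10}$$

*There are a number $\tau\in[1/k,1/\sqrt k]$ and random vectors $v,x,z$, centered and taking finitely many values, with the following properties.*

*(i) $v\in N$, the vector $x$ is obtained by setting all entries of $v$ but one to zero, and $\mathbb E\|x\|_2^2\ge\tau(\psi(a)-m)$.*

*(ii) For every $j$, $|z_j|\le\zeta$ and $\mathbb Ez_j^2\le\tau$. Also, $z_j=0$ if $a_j=0$.*

*(iii) The error $e=\|v-a\circ z\|_1$ satisfies $e\le\beta$ and $\mathbb Ee\le\tau\beta$.*

*Proof.* If $a=0$, take all three vectors to be zero. Otherwise restrict attention to the support of $a$. Put $b_i=\sum_{j\ne i}(q^i_j)^2/a_j$. By (8), $\sum_ib_i\le S$. Let $\pi_i$ be the probabilities proportional to $a_i+b_i$, so that $\pi_i\ge(a_i+b_i)/(2S)$.

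Draw $i$ according to $\pi$, and draw an independent uniform sign $\sigma$. For a value of $\tau$ to be chosen below, set

$$v=\sigma\sqrt{\tau/\pi_i}\;q^i.$$

Let $x$ retain the $i$th entry of $v$. Put $z_j=v_j/a_j$ if $j\ne i$ and $|v_j|\le\zeta a_j$, and put $z_j=0$ otherwise. The sign makes all three vectors centered. Properties (i) and (ii) follow from (9) and (8).

The error is $e=|v_i|+e'$, where

$$e'=\sum_{j\ne i}|v_j|\,\mathbf 1\{|v_j|>\zeta a_j\}.$$

For every $\tau\in[1/k,1/\sqrt k]$,

$$|v_i|\le\sqrt{\frac{2S\tau}{\varepsilon}}\le\tau\sqrt{\frac{2Sk}{\varepsilon}},\qquad e'\le\frac{\tau b_i}{\zeta\pi_i}\le\frac{2S\tau}{\zeta}\le\frac{4S}{\zeta\log k}.$$

Thus $e\le\beta$.

It remains to choose $\tau$. For $i\ne j$ with $q^i_j\ne0$, put $\tau_{ij}=\pi_i\zeta^2a_j^2/(q^i_j)^2$. Summing over these pairs, we have

$$\mathbb Ee'=\sum_{i,j}\sqrt{\tau\pi_i}\,|q^i_j|\,\mathbf 1\{\tau>\tau_{ij}\}.$$

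Therefore

$$\int_0^\infty\frac{\mathbb Ee'}{\tau}\,\frac{d\tau}{\tau}=\sum_{i,j}\frac{2(q^i_j)^2}{\zeta a_j}\le\frac{2S}{\zeta}. \tag{11}$$

The interval $[1/k,1/\sqrt k]$ has measure $\frac12\log k$ for $d\tau/\tau$. It therefore contains a point at which $\mathbb Ee'\le4S\tau/(\zeta\log k)$. This choice proves (iii). $\square$

To define the walk, fix $\Phi\in\mathbb R^{m\times n}$ and parameters $0<\varepsilon<1/4$, $0<\zeta<1$, $S>0$, and an integer $k\ge\varepsilon^{-2}$. A *strategy* chooses, before step $t$ and as a function of the earlier steps, vectors

$$a^t\in[0,1]^n\ \text{ with }\ \sum_ja_j^t\le S,\qquad c^t\in[-1,1]^n.$$

Apply Lemma 4 to $a^t$ and the subspace $\ker\Phi\cap(c^t)^\perp$, whose codimension is at most $m+1$. This gives $\tau_t$, which is determined before the step. It also gives the conditional law from which $(v^t,x^t,z^t)$ is drawn, with error $e_t$.

Let $T_0=0$ and $T_t=\tau_1+\dots+\tau_t$. Stop at the first step $\kappa$ with $T_\kappa\ge1-4\varepsilon$. Then $\kappa\le k$ and $T_\kappa\le1$. All increments after step $\kappa$ are taken to be zero. Put

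$$h=\sum_tv^t,\qquad u=\sum_ta^t\circ z^t,\qquad \mathcal E=\sum_te_t.$$

**Lemma 5.** *For every strategy,*

$$\|h-u\|_1\le\mathcal E,\qquad \sum_t|\langle c^t,a^t\circ z^t\rangle|\le\mathcal E,\qquad \mathbb E\mathcal E^2\le3\beta^2, \tag{12}$$

*and*

$$\gamma_k(\Phi,I)^2\;\mathbb E\|h\|_1^2\ \ge\ \mathbb E\sum_t\tau_t\big(\psi(a^t)-m-1\big). \tag{13}$$

*Proof.* The first bound is the triangle inequality. The second follows from $\langle c^t,v^t\rangle=0$.

Since $T_\kappa\le1$, Lemma 4(iii) shows that the conditional expectation of $\sum_{s>t}e_s$, given the first $t$ steps, is at most $\beta$. In particular, $\mathbb E\mathcal E\le\beta$. Hence

$$\mathbb E\mathcal E^2=\mathbb E\sum_te_t\Big(e_t+2\sum_{s>t}e_s\Big)\le3\beta\,\mathbb E\mathcal E\le3\beta^2.$$

The vector $X=\sum_tx^t$ is $k$-sparse. Both $(x^t)$ and $(v^t)$ are martingale differences, and $\langle x^t,v^t\rangle=\|x^t\|_2^2$. Consequently,

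$$\mathbb E\|X\|_2^2=\mathbb E\sum_t\|x^t\|_2^2=\mathbb E\langle X,h\rangle\le\big(\mathbb E\|X\|_2^2\big)^{1/2}\big(\mathbb E\|h_{[k]}\|_2^2\big)^{1/2}.$$

It follows that $\mathbb E\|h_{[k]}\|_2^2\ge\mathbb E\sum_t\|x^t\|_2^2$. Now use Lemma 4(i) and the fact that $h\in\ker\Phi$. $\square$

*Remark 6.* Several ingredients have precedents. The weights in Lemma 3 are a variant of Lewis's change of density [18]. Random walks confined to a subspace are a standard tool in discrepancy theory [19]. The multiplicative updates in the proof of Theorem 7 resemble stochastic localization [20]. Driving each coordinate by a solution of the heat equation, as in the proof of Theorem 11, is in the spirit of incremental message passing for random matrices [21]. Here the matrix is arbitrary, and Lemma 3 and the averaging over scales in (11) replace its randomness.

## 3. Optimal Null Space Constants

We begin with strong undersampling.

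**Theorem 7.** *Let $2\le m<n$ and $L=\log(n/m)$. There is an absolute constant $C$ for which the following statements hold.*

*(i) Every $\Phi\in\mathbb R^{m\times n}$ satisfies*

$$\gamma(\Phi,I)\ge\Big(1-CL^{-1/3}-C\sqrt{L/\log m}\Big)\sqrt{\frac{2L}{m}}. \tag{14}$$

*(ii) Let $D$ be a tight frame in $\mathbb R^n$, let $\Phi$ be Gaussian, and suppose that $L^{-3/4}+2m^{-1/4}<1$. With probability at least $1-e^{-\sqrt m/2}$,*

$$\gamma(\Phi,D)\le\big(1-L^{-3/4}-2m^{-1/4}\big)^{-1}\sqrt{\frac{2L}{m}}. \tag{15}$$

*In particular, if $n/m\to\infty$ and $\log n/\log m\to1$, then both $d^m(B_1^n,\ell_2^n)$ and $\sup_D\inf_\Phi\gamma(\Phi,D)$ equal $(1+o(1))\sqrt{2L/m}$.*

*Remark 8.* In geometric terms, random subspaces of $\ell_1^n$ of codimension $m$ are asymptotically the most Euclidean ones in this range, in the sense that they maximize $\min_{h\ne0}\|h\|_1/\|h\|_2$. By duality, (4) also gives the Kolmogorov width of the Euclidean ball in $\ell_\infty^n$.

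*Remark 9.* A rotation transfers (14) to every orthonormal basis. It cannot hold for every frame: the frame $R^{-1/2}[I,\dots,I]$ with $R$ blocks divides $\gamma$ by $\sqrt R$. However, the asymptotic lower bound persists for $D=I_{n'}\oplus D'$ with $n'=(1-o(1))n$ and any tight frame $D'$, as one sees by restricting $\Phi$ to the first $n'$ coordinates. Thus there are least favorable frames of arbitrary redundancy.

*Proof of Theorem 7.* (i) Put $\varepsilon=L^{-1/3}+\sqrt{L/\log m}$. We may assume $\varepsilon<1/10$, since otherwise (14) is trivial for $C\ge10$. Note that

$$\varepsilon^{-3}\le L\le\varepsilon^2\log m.$$

Choose

$$\lambda=\sqrt{2(1-3\varepsilon)L},\qquad \zeta=\varepsilon/\lambda,\qquad S=2m,\qquad k=\lceil\sqrt m\,\rceil.$$

Since $\log m\ge\varepsilon^{-5}$, we have $k\ge\varepsilon^{-2}$. From (10) and $\lambda^2\le2\varepsilon^2\log m$,

$$\frac{\lambda\beta}{m}\le4\sqrt{\varepsilon\log m}\;m^{-1/4}+\frac{16\lambda^2}{\varepsilon\log m}\le40\varepsilon. \tag{16}$$

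The last step uses $1/\varepsilon\le\log m$ and $m^{-1/4}\log m\le2$.

*The strategy.* Each coordinate $j$ carries two weights $p_j^+$ and $p_j^-$, both initially $m/(2n)$. Let $P$ be the sum of all $2n$ weights. Before each step, put $a_j^\pm=p_j^\pm$ if $p_j^\pm\le\varepsilon$ and $P\le2m$, and put $a_j^\pm=0$ otherwise. Use

$$a_j=a_j^++a_j^-,\qquad c_j=\frac{a_j^+-a_j^-}{a_j},$$

with $c_j=0$ if $a_j=0$. Then $a_j\le2\varepsilon$ and $\sum_ja_j\le2m$. After the step, update

$$p_j^\pm\leftarrow p_j^\pm\pm\lambda a_j^\pm z_j.$$

The weights remain positive because $\lambda|z_j|\le\varepsilon$.

*The $\ell_1$ norm.* In one step, $p^+-p^-$ changes by $\lambda\,a\circ z$, and $P$ changes by $\lambda\langle c,a\circ z\rangle$. Hence $u=(p^+-p^-)/\lambda$ at the end of the walk. By (12), $|P-m|\le\lambda\mathcal E$ at all times. It follows that $\|h\|_1\le m/\lambda+2\mathcal E$. Together with (12) and (16), this gives

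$$\mathbb E\|h\|_1^2\le(1+O(\varepsilon))\,\frac{m^2}{\lambda^2}. \tag{17}$$

*The inactive weights.* A weight that exceeds $\varepsilon$ never changes again. Let $F$ be the sum of such weights at the end of the walk. For $|y|\le\varepsilon$, Taylor's formula gives

$$(1+y)^{1+\varepsilon}\le1+(1+\varepsilon)y+\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}\,y^2.$$

By Lemma 4(ii), for each weight $p$ the process $p^{1+\varepsilon}e^{-\mu T_t}$ is therefore a supermartingale, where

$$\mu=\frac{\varepsilon(1+\varepsilon)\lambda^2}{2(1-\varepsilon)}\le\varepsilon(1-\varepsilon)L.$$

Since $T_\kappa\le1$ and $\varepsilon^2L\ge1/\varepsilon$,

$$\mathbb EF\le2n\,\varepsilon^{-\varepsilon}\Big(\frac m{2n}\Big)^{1+\varepsilon}e^{\mu}\le2m\,e^{-\varepsilon^2L}\le2\varepsilon m. \tag{18}$$

*The spikes.* At every step,

$$\sum_ja_j\ge m-\lambda\mathcal E-F.$$

If $P\le2m$, this follows from the definition of $a$. If $P>2m$, the right side is negative. Because $a_j\le2\varepsilon$, we obtain

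$$\psi(a)-m-1\ge(2-3\varepsilon)\sum_ja_j-m-1\ge(1-3\varepsilon)m-1-2\lambda\mathcal E-2F.$$

Multiply by $\tau_t$, sum over the steps, and use $1-4\varepsilon\le T_\kappa\le1$. By (12), (16) and (18), the right side of (13) is at least $(1-O(\varepsilon))m$. Comparing with (17), we conclude that

$$\gamma(\Phi,I)^2\ge\gamma_k(\Phi,I)^2\ge(1-O(\varepsilon))\,\frac{\lambda^2}{m}=(1-O(\varepsilon))\,\frac{2L}{m}.$$

All implied constants are absolute, so (14) follows.

(ii) Now put $\lambda=\sqrt{2L}$ and $R=(1-L^{-3/4}-2m^{-1/4})\sqrt m/\lambda$. Let $T$ be the set of unit vectors with $\|D^*h\|_1\le R$. Since $D^*$ is an isometry, Lemma 2 gives

$$\mathbb E\max_{h\in T}\langle g,h\rangle\le\lambda R+\big(2n\lambda^{-3}e^{-L}\big)^{1/2}\le\lambda R+\sqrt m\,L^{-3/4}=\sqrt m-2m^{1/4}.$$

Lemma 1 with $t=m^{1/4}$ shows that $T$ misses $\ker\Phi$ with the stated probability. On that event $\gamma(\Phi,D)\le1/R$. The final assertion follows from (i) and (ii). $\square$

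Theorem 7 limits every guarantee of the form (2), whatever sufficient condition is used to prove it.

**Corollary 10.** *Suppose that $n/m\to\infty$ and $\log n/\log m\to1$.*

*(i) Let $D$ be an orthonormal basis. If a matrix $\Phi\in\mathbb R^{m\times n}$ and a decoder $y\mapsto\hat f$ of any kind satisfy (2), then*

$$m\ge(2-o(1))\,C_0^{-2}\,k\log(n/m).$$

*(ii) Let $D$ be any tight frame, let $\Phi$ be Gaussian, and suppose that $k\log(n/m)=o(m)$. With probability tending to one, (1) satisfies (2) with*

$$\frac{C_0}{\sqrt k}=(2+o(1))\sqrt{\frac{2\log(n/m)}{m}}.$$

*Proof.* For any $D$, applying (2) to $f=0$ shows that the decoder maps $0$ to $0$. Applying it to $f\in\ker\Phi$ then gives $\gamma(\Phi,D)\le C_0/\sqrt k$. Part (i) follows from (14).

For (ii), put $x=D^*(\hat f-f)$ and $\gamma=\gamma(\Phi,D)$. Minimality in (1) gives

$$\|x\|_1\le2\|x_{[k]}\|_1+2\|(D^*f)_{-[k]}\|_1\le2\sqrt k\,\gamma\|x\|_1+2\|(D^*f)_{-[k]}\|_1.$$

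By (15), $\sqrt k\,\gamma=o(1)$ with probability tending to one. Now use $\|\hat f-f\|_2\le\gamma\|x\|_1$ and (15) again. $\square$

We next keep the undersampling ratio fixed. For $\gamma_k$, the walk gives the exact answer at every ratio.

**Theorem 11.** *Let $n\to\infty$ with $m/n\to\rho\in(0,1)$, $k\to\infty$ and $k/n\to0$. Define $\lambda$ and $\Gamma(\rho)$ by (5).*

*(i) Every sequence of matrices $\Phi\in\mathbb R^{m\times n}$ satisfies*

$$\liminf\sqrt n\,\gamma_k(\Phi,I)\ge\Gamma(\rho).$$

*(ii) For every sequence of tight frames $D$ in $\mathbb R^n$ and every $\Gamma'>\Gamma(\rho)$, a Gaussian matrix satisfies $\sqrt n\,\gamma_k(\Phi,D)\le\Gamma'$ with probability tending to one.*

*In particular, both $\sqrt n\,\inf_\Phi\gamma_k(\Phi,I)$ and $\sqrt n\,\sup_D\inf_\Phi\gamma_k(\Phi,D)$ converge to $\Gamma(\rho)$.*

*Remark 12.* For example, $\Gamma(1/2)\approx1.504$ and $\Gamma(1/10)\approx6.27$. As $\rho\to0$, we have $\Gamma(\rho)\sim\sqrt{2\log(1/\rho)/\rho}$, in agreement with (4).

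*Remark 13.* The assumption $k\to\infty$ cannot be omitted. Let $n=2m$ and $\Phi=[I,H]$, where $H$ is an orthogonal matrix with entries $\pm m^{-1/2}$. Every null vector satisfies $\|h\|_\infty\le\|h\|_1/\sqrt m$, so $\sqrt n\,\gamma_1(\Phi,I)\le\sqrt2<\Gamma(1/2)$. Thus an algebraic construction can beat the bound for $k=1$, but none can do so once $k$ grows, however slowly.

*Proof of Theorem 11.* Write $\eta=\eta_\lambda$, $M_1=\mathbb E|\eta(G)|$ and $M_2=\mathbb E\eta(G)^2$. By (7), $\rho-M_2=\lambda M_1$. Hence

$$\Gamma(\rho)^2=\frac{\rho-M_2}{M_1^2}=\frac{\lambda^2}{\rho-M_2}. \tag{19}$$

(i) Fix $0<\zeta\le\varepsilon<1/4$, and take $S=n$. The assumptions on $k$ give $k\ge\varepsilon^{-2}$ for large $n$, and $\beta=o(n)$ in (10). Below, $C_\varepsilon$ denotes a constant depending only on $\varepsilon$ and $\rho$.

*Auxiliary functions.* For $0\le s<1$ and $y\in\mathbb R$, define

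$$U(s,y)=\mathbb E\,\eta(y+\sqrt{1-s}\,G),\qquad V(s,y)=\mathbb E\,|\eta(y+\sqrt{1-s}\,G)|,$$

$$A(s,y)=\partial_yU(s,y)=\mathbb P\big(|y+\sqrt{1-s}\,G|>\lambda\big).$$

Then $|U|\le V$ and $|\partial_yV|\le A$. Also $U(0,0)=0$, $V(0,0)=M_1$ and $A(0,0)=\rho$.

For $0\le s\le r\le1-\varepsilon$, define

$$Q_r(s,y)=\mathbb E\,A(r,y+\sqrt{r-s}\,G)^2.$$

Since $A(s,y)=\mathbb E\,A(r,y+\sqrt{r-s}\,G)$, Jensen's inequality gives $A(s,y)^2\le Q_r(s,y)\le1$. If $B$ is a standard Brownian motion, then $\eta(B_1)=\int_0^1A(r,B_r)\,dB_r$. The Itô isometry therefore gives

$$\int_0^{1-\varepsilon}Q_r(0,0)\,dr\le\int_0^1\mathbb E\,A(r,B_r)^2\,dr=M_2. \tag{20}$$

Each function $H\in\{U,V,A,Q_r\}$ solves $\partial_sH+\frac12\partial_y^2H=0$. Its $y$-derivatives of orders one to four are bounded by $C_\varepsilon$ on the part of its domain where $s\le1-\varepsilon$, uniformly in $r$. As long as both points lie in that region, Taylor's formula yields

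$$\big|H(s+z^2,y+z)-H(s,y)-\partial_yH(s,y)\,z\big|\le C_\varepsilon|z|^3\qquad(|z|\le1). \tag{21}$$

*The strategy.* Let $Y_j$ and $s_j$ be the sums of $z_j^t$ and $(z_j^t)^2$, respectively, over the steps taken so far. Use

$$a_j=A(s_j,Y_j)\,\mathbf 1\{s_j\le1-2\varepsilon\},\qquad c_j=\frac{\partial_yV(s_j,Y_j)}{A(s_j,Y_j)}.$$

A coordinate does not move when $a_j=0$, and $\zeta^2\le\varepsilon$. Thus $s_j\le1-\varepsilon$ at all times, and consequently $\sum_t|z_j^t|^3\le\zeta$.

*The $\ell_1$ norm.* Sum (21) over the steps for $H=U$ and for $H=V$, and use (12). At the end of the walk,

$$|u_j-U(s_j,Y_j)|\le C_\varepsilon\zeta,\qquad \sum_jV(s_j,Y_j)\le nM_1+\mathcal E+C_\varepsilon\zeta n.$$

Since $|U|\le V$, we get $\|h\|_1\le nM_1+2\mathcal E+C_\varepsilon\zeta n$. Therefore

$$\big(\mathbb E\|h\|_1^2\big)^{1/2}\le n\big(M_1+C_\varepsilon\zeta+o(1)\big). \tag{22}$$

*The spikes.* Fix a coordinate $j$. Let $\mathcal B$ be the event that $s_j>T_t+\varepsilon$ after some step $t$. The conditional mean of $(z_j^t)^2$ is at most $\tau_t$. Subtracting these conditional means from $s_j$ leaves a martingale of variance at most $\zeta^2$. By Kolmogorov's maximal inequality,

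$$\mathbb P(\mathcal B)\le\zeta^2/\varepsilon^2.$$

For $0\le r<1-4\varepsilon$, let $t(r)$ be the last index $t$ with $T_t\le r$. This is a stopping time, because $\tau_{t+1}$ is determined by the first $t$ steps. Let $\nu$ be the smaller of $t(r)$ and the first $t$ after which $s_j>T_t+\varepsilon$. Through step $\nu$ we have $s_j\le r+\varepsilon+\zeta^2\le r+2\varepsilon$. We may thus apply (21) to

$$H=(2-\varepsilon)A-Q_{r+2\varepsilon}.$$

The linear terms have mean zero by optional stopping. Writing $H_\nu$ for the value of $H(s_j,Y_j)$ after step $\nu$, we obtain

$$\mathbb EH_\nu\ge(2-\varepsilon)\rho-Q_{r+2\varepsilon}(0,0)-C_\varepsilon\zeta.$$

Put $\alpha=a_j^{t(r)+1}$. Outside $\mathcal B$, we have $\nu=t(r)$ and $s_j\le1-3\varepsilon$ at that time. Hence $\alpha=A(s_j,Y_j)$, and $(2-\varepsilon)\alpha-\alpha^2\ge H_\nu$. On $\mathcal B$, we have $(2-\varepsilon)\alpha-\alpha^2\ge0\ge H_\nu-2$. Taking expectations and summing over $j$ gives

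$$\frac1n\,\mathbb E\,\psi\big(a^{t(r)+1}\big)\ge(2-\varepsilon)\rho-Q_{r+2\varepsilon}(0,0)-C_\varepsilon\zeta. \tag{23}$$

Because $\psi\ge0$ and $T_\kappa\le1$,

$$\sum_t\tau_t\big(\psi(a^t)-m-1\big)\ge\int_0^{1-4\varepsilon}\psi\big(a^{t(r)+1}\big)\,dr-m-1.$$

By (20) and (23), the right side of (13) is at least

$$n\big(\rho-M_2-9\varepsilon-C_\varepsilon\zeta-o(1)\big).$$

Combine this with (22). Let $n\to\infty$, then $\zeta\to0$, and finally $\varepsilon\to0$. The result is

$$\liminf n\,\gamma_k(\Phi,I)^2\ge\frac{\rho-M_2}{M_1^2},$$

which is (i) by (19).

(ii) Let $T$ be the set of unit vectors $h$ for which $x=D^*h$ satisfies $\sqrt n\,\|x_{[k]}\|_2\ge\Gamma'\|x\|_1$. For such a vector, put $b=\|x_{[k]}\|_2$. With $\xi=\eta(D^*g)$, (6) and the Cauchy–Schwarz inequality give

$$\langle g,h\rangle\le\frac{\lambda\sqrt n}{\Gamma'}\,b+\|\xi\|_2\sqrt{1-b^2}+\|\xi_{[k]}\|_2\le\Big(\frac{n\lambda^2}{\Gamma'^2}+\|\xi\|_2^2\Big)^{1/2}+\|\xi_{[k]}\|_2.$$

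For every $K>0$, we have $\|\xi_{[k]}\|_2\le K\sqrt k+\|\eta_K(D^*g)\|_2$. Since $k=o(n)$ and $K$ is arbitrary, Lemma 2 shows that $\mathbb E\|\xi_{[k]}\|_2=o(\sqrt n)$, uniformly in $D$. Hence

$$\mathbb E\max_{h\in T}\langle g,h\rangle\le\sqrt n\,\Big(\frac{\lambda^2}{\Gamma'^2}+M_2\Big)^{1/2}+o(\sqrt n).$$

By (19), $\lambda^2/\Gamma'^2+M_2<\rho$. Lemma 1 now shows that $T$ misses $\ker\Phi$ with probability tending to one. This proves (ii), and the final assertion follows from (i) and (ii). $\square$

## 4. Conclusion

We have determined the optimal null space constants for the least favorable tight frame in two regimes: $\gamma$ when $n/m\to\infty$ with $n=m^{1+o(1)}$, and $\gamma_k$ at every fixed undersampling ratio when $k\to\infty$ with $k=o(n)$. In these regimes no choice of matrix, and hence no weakening of a restricted isometry condition, improves on the Gaussian constants.

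Three questions remain open. First, we have not proved (4) for $n=m^{1+\alpha}$ with fixed $\alpha>0$. For small $\alpha$, Theorem 7 determines the width there only up to a factor $1+O(\sqrt\alpha)$. The loss arises because the averaging in (11) has only about $\log m$ scales available. Second, the exact value of the full Gelfand width at a fixed ratio $m/n$ is not determined by Theorem 11, which supplies only a lower bound for it. Third, Corollary 10 leaves a factor of two between the optimal null space constant and the error constant guaranteed by a decoder.
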